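\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Dm}{\Delta_{\mathsf{m}}}
\newcommand{\Ds}{\Delta_{\mathsf{s}}}
\newcommand{\bonf}{\mathsf{bonf}}
\newcommand{\prd}{\mathsf{prod}}
\newcommand{\ave}{\mathsf{ave}}
\newcommand{\bal}{\mathsf{balance}}

\title{\bf Stopping Times for Multi-Stream Auditing via Reciprocal Wealth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auditor who watches a machine learning system on $k$ data streams wants an early alarm whether the system fails on one stream or on all of them. Bharti, Pal and Sulam proved that a balanced sequential test, which mixes the average and the product of $k$ betting martingales, achieves this. At level $\alpha$, its expected stopping time has leading term $\ln(k/\alpha)$ under sparse alternatives and $\frac1k\ln(1/\alpha)$ under dense ones. We give a short, self-contained proof of their theorem. The expected reciprocal of each bettor's wealth decays exponentially, H\"older's inequality passes this to the geometric mean of the wealths, and Markov's inequality bounds the stopping time. This one argument covers the Bonferroni, product, average and balanced tests. It also lowers the constants and removes one of the three terms in the original product bound.
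\end{abstract}

\section{Introduction}

A machine learning system that passed its checks before release can still fail in use, so it has to be audited as data arrive. Sequential hypothesis tests suit this task, since the auditor may look at the evidence after every observation and still control the chance of a false alarm.

Usually there are several things to watch. If a risk score is used in $k$ hospitals, each hospital supplies its own stream of prediction errors, and the claim under audit is a \emph{global} null:
\[
H_0^{\mathrm{global}}:\ \text{The score is unbiased in every hospital.}
\]
The claim may fail at a single site (a sparse alternative) or at most sites (a dense alternative). Bharti, Pal and Sulam \cite{bps} assign a bettor to each stream and merge the bettors' wealths by averaging, by multiplying, or by an equal mixture of the two. Their main theorem says that the mixture, called the balanced test, stops quickly in both regimes.

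Their proof has five ingredients: a regret bound for the betting algorithm, a lower bound on the wealth of the best bet in hindsight, Hoeffding's inequality for a single stream, McDiarmid's inequality for a quadratic statistic of all the streams, and a lemma for solving $\ln(At)\le Bt$. The first two are taken from \cite{co}.

In this work we keep only the regret bound, and we prove it in a few lines. The idea is to study the \emph{reciprocal} of the wealth. On a stream with mean $\Delta$, the wealth $W_t$ satisfies
\[
\E[1/W_t]\le(1+4t)^2e^{-\Delta^2t/4}.
\]
Bounds of this form survive geometric averaging, so the $k$-th root of the product of the wealths can be treated as one more single stream. The sparse and dense guarantees then follow from the same use of Markov's inequality, at different thresholds. The complete proof is in Appendices~\ref{app:proofs} and~\ref{app:lemmas}. Its bounds are smaller than the explicit bounds of \cite{bps} for all values of the parameters.

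\section{Problem Formulation}\label{sec:setup}

We use the model of \cite{bps}. For each $i\in[k]=\{1,\dots,k\}$, the stream $Z_{i,1},Z_{i,2},\dots$ is i.i.d.\ with values in $[-1,1]$ and mean $\Delta_i$. At time $t$ the auditor sees $Z_{1,t},\dots,Z_{k,t}$. The hypotheses are
\[
H_0^{\mathrm{global}}:\ \Delta_i=0\text{ for all }i
\qquad\text{and}\qquad
H_1^{\mathrm{global}}:\ \Delta_i\neq0\text{ for some }i.
\]
Under the null we take the streams to be mutually independent. The proofs in \cite{bps} use this assumption too, and the product and balanced tests can lose their level without it (Appendix~\ref{app:compare}). Under the alternative we allow any dependence between streams.

\paragraph{Additional Notation.} We fix $\alpha\in(0,1)$ and write\footnote{In \cite{bps}, $\Dm$ is written without the absolute value. Including it can only increase $\Dm^2$, which strengthens the bounds.}
\[
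\Dm=\max_{i\in[k]}|\Delta_i|,\qquad \Ds=\sum_{i=1}^k\Delta_i^2 .
\]
Under the alternative, both $\Dm^2$ and $\Ds/k$ lie in $(0,1]$.

\subsection{Related Work}

We group the earlier work by the part of the argument it bears on.

\paragraph{Testing by betting.} Shafer \cite{shafer} presents wealth as a measure of evidence. The bets here come from Online Newton Step (ONS), due to Hazan, Agarwal and Kale \cite{hak} and adapted to betting by Cutkosky and Orabona \cite{co}. The telescoping argument and the logarithmic inequality in Lemma~\ref{lem:rate} are theirs, specialized to one dimension.

\paragraph{Expected stopping times.} Shekhar and Ramdas \cite{sr} and Chugg et al.\ \cite{chugg} bound the stopping times of ONS tests, and \cite{bps} extends the technique of the latter. Comparison with a deterministic bet that depends on the alternative, which we also use, appears in Chen and Wang \cite{cw}, Durand and Wintenberger \cite{dw}, and Waudby-Smith, Sandoval and Jordan \cite{wsj}. The closest argument is that of \cite{cw}, which takes a regret bound as given and applies Hoeffding's inequality to the log wealth of the fixed bet. Another route turns positive drift into an expected time by a stopping argument, as Orabona \cite{orabona} does for mixtures of bets. These works do not treat the balanced test. Adapting them would take the same regret bound together with either a concentration inequality or optional stopping with control of the overshoot. A one-line moment computation does that job here.

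\paragraph{Negative moments.} Markov's inequality for $1/W_t$ is Chernoff's method \cite{chernoff} for $\ln W_t$, with the exponent fixed at $-1$. Forr\'e \cite{forre1,forre2} studies the type-II error of test supermartingales through Chernoff--Stein exponents and lower-tail conditions. Expected wealth ratios under the alternative also define the numeraire of Larsson, Ramdas and Ruf \cite{lrr}. Our contribution is to combine the reciprocal moment with the geometric mean, which makes a separate multi-stream analysis unnecessary.

\paragraph{Multi-stream testing and merging.} Vovk and Wang \cite{vw} study averages and products of e-values. The Bonferroni guarantee below is due to \cite{chugg}. The balanced test and the original versions of Theorems~\ref{thm:prod}--\ref{thm:bal} are due to \cite{bps}, and we know of no other proof of those theorems. Sandoval, Waudby-Smith and Jordan \cite{swj} sample one stream per round, and Arnold, Masini and Ziegel \cite{amz} compare averaging with a joint bet on all coordinates.

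\section{A Primer on Betting Tests}

Every test below is defined by a nonnegative process $(W_t)$ and rejects at time $\tau=\inf\{t\ge1:W_t\ge1/\alpha\}$. It has \emph{level $\alpha$} if $P(\tau<\infty)\le\alpha$ under every null distribution. We measure its power by $\E[\tau]$ under the alternative. The level comes from a classical result.

\begin{theorem}[Ville's inequality \cite{ville}]\label{thm:ville}
If $(W_t)_{t\ge0}$ is a nonnegative martingale with $W_0=1$, then $P(\exists t:W_t\ge1/\alpha)\le\alpha$.
\end{theorem}

\subsection{Betting on a Single Stream}

Fix a stream and drop its index. The bettor's wealth is $W_t=\prod_{j=1}^t(1+\lambda_jZ_j)$. ONS starts from $\lambda_1=0$ and $h_0=1$, and sets
\begin{equation}\label{eq:ons}
g_j=\frac{Z_j}{1+\lambda_jZ_j},\qquad
h_j=h_{j-1}+g_j^2,\qquad
\lambda_{j+1}=\Pi\Big(\lambda_j+\frac{\eta g_j}{h_j}\Big).
\end{equation}
Here $\eta=2/(2-\ln3)\in(2,3)$, and $\Pi$ clips its argument to $[-\frac12,\frac12]$. This is the scalar update in the remark after Algorithm~1 of \cite{bps}, where $-g_j$ is called $\nu_j$. We write $W_{i,t}$ for the wealth on stream $i$.

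One definition organizes the proof. A positive process $(M_t)$ \emph{has rate $\delta$} if
\begin{equation}\label{eq:rate}
\E[1/M_t]\le(1+4t)^2e^{-\delta t/4}\qquad\text{for all }t\ge1 .
\end{equation}
Lemma~\ref{lem:rate} shows that the wealth on stream $i$ has rate $\Delta_i^2$. Lemma~\ref{lem:cross} shows that a process with rate $\delta\in(0,1]$ reaches a threshold $L\ge1$ in expected time at most
\begin{equation}\label{eq:B}
B(\delta,L)=\frac{8}{\delta}\ln L+\frac{16}{\delta}\ln\frac{128}{\delta}.
\end{equation}

\subsection{The Bonferroni Test}

The baseline test $\phi^{\bonf}$ is defined by $W^{\bonf}_t=\frac1k\max_iW_{i,t}$.

\begin{proposition}[Stopping time of $\phi^{\bonf}$]\label{prop:bonf}
This test has level $\alpha$, and $\E[\tau]\le B(\Dm^2,k/\alpha)$ under $H_1^{\mathrm{global}}$.
\end{proposition}

Only the strongest stream contributes to this bound. The next three tests also gain from the others.

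\section{Global Tests via Merging}

The following theorems are sharpened forms of Theorems 4.1--4.3 of \cite{bps}. Appendix~\ref{app:proofs} proves them together with Proposition~\ref{prop:bonf}.

\subsection{The Product Test}

The test $\phi^{\prd}$ is defined by $W^{\prd}_t=\prod_{i=1}^kW_{i,t}$.

\begin{theorem}[Stopping time of $\phi^{\prd}$]\label{thm:prod}
This test has level $\alpha$, and under $H_1^{\mathrm{global}}$
\[
\E[\tau]\le\frac{8}{\Ds}\ln\frac1\alpha+\frac{16k}{\Ds}\ln\frac{128k}{\Ds}.
\]
\end{theorem}

The bound in \cite{bps} has a third term of order $(k/\Ds^2)\ln(k/\Ds^2)$, which dominates as $\Ds\to0$. That term comes from McDiarmid's inequality and does not arise here.

\subsection{The Average Test}

The test $\phi^{\ave}$ is defined by $W^{\ave}_t=\frac1k\sum_{i=1}^kW_{i,t}$.

\begin{theorem}[Stopping time of $\phi^{\ave}$]\label{thm:ave}
This test has level $\alpha$, and under $H_1^{\mathrm{global}}$
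\[
\E[\tau]\le\min\big\{B(\Ds/k,1/\alpha),\ B(\Dm^2,k/\alpha)\big\}.
\]
\end{theorem}

\subsection{The Balanced Test}

The main theorem concerns $\phi^{\bal}$, which is defined by $W^{\bal}_t=\frac12W^{\ave}_t+\frac12W^{\prd}_t$.

\begin{theorem}[Stopping time of $\phi^{\bal}$]\label{thm:bal}
This test has level $\alpha$, and under $H_1^{\mathrm{global}}$
\[
\E[\tau]\le\min\left\{
\frac{8}{\Ds}\ln\frac2\alpha+\frac{16k}{\Ds}\ln\frac{128k}{\Ds},\quad
\frac{8}{\Dm^2}\ln\frac{2k}\alpha+\frac{16}{\Dm^2}\ln\frac{128}{\Dm^2}
\right\}.
\]
\end{theorem}

Appendix~\ref{app:compare} checks that these bounds imply those of \cite{bps}, constants included. To interpret the last one, suppose that $\gamma$ streams have $|\Delta_i|=\epsilon$ and the rest have mean zero. Put $c_\epsilon=16\epsilon^{-2}\ln(128\epsilon^{-2})$, which depends on neither $k$ nor $\alpha$.

\paragraph{Dense alternative $\gamma=k$.} The first entry of the minimum gives $\E[\tau]\le\frac{8}{k\epsilon^2}\ln\frac2\alpha+c_\epsilon$. The factor $1/k$ appears because the geometric mean of the wealths has the rate of a single stream but only needs to reach $(2/\alpha)^{1/k}$.

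\paragraph{Sparse alternative $\gamma=1$.} The second entry gives $\E[\tau]\le\frac{8}{\epsilon^2}\ln\frac{2k}\alpha+c_\epsilon$. Here it suffices that the one informative bettor reach $2k/\alpha$.

\section{Conclusion}

The guarantees for all four tests follow from one estimate on the reciprocal wealth of a single bettor. The merging rule only decides which threshold has to be reached, and whether by the strongest stream or by the geometric mean. The proof also shows that the stopping times have exponential tails, by \eqref{eq:tail}, whatever the dependence between streams.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:bonf} and Theorems~\ref{thm:prod}--\ref{thm:bal}]
\leavevmode

\smallskip\noindent\textbf{Level-$\alpha$ test.}
Under the null, given all data before time $t$, the $k$ factors $1+\lambda_{i,t}Z_{i,t}$ are positive and independent, and each has mean one. So every $(W_{i,t})$, their product, and all convex combinations of these are nonnegative martingales starting at $1$. Theorem~\ref{thm:ville} therefore applies to $W^{\prd}$, $W^{\ave}$ and $W^{\bal}$. The Bonferroni case follows from $W_t^{\bonf}\le W_t^{\ave}$.

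\smallskip\noindent\textbf{Expected stopping time.}
Let $S_t$ be the wealth on a fixed stream with $|\Delta_i|=\Dm$, and let $G_t=\prod_iW_{i,t}^{1/k}$. By Lemma~\ref{lem:rate}, $S$ has rate $\Dm^2$. By H\"older's inequality and the same lemma, $G$ has rate $\Ds/k$:
\[
\E[1/G_t]\le\prod_{i=1}^k\big(\E[1/W_{i,t}]\big)^{1/k}\le(1+4t)^2e^{-(\Ds/k)t/4}.
\]
Now $W^{\prd}_t=G_t^k$ and $W^{\ave}_t\ge W^{\bonf}_t\ge S_t/k$, while $W^{\ave}_t\ge G_t$ by the AM--GM inequality. Hence each test has rejected by the time $G$ or $S$ reaches the threshold shown here:
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\phi^{\bonf}$ & $\phi^{\prd}$ & $\phi^{\ave}$ & $\phi^{\bal}$\\
\midrule
Threshold $L$ for $G$ (rate $\delta=\Ds/k$) & -- & $(1/\alpha)^{1/k}$ & $1/\alpha$ & $(2/\alpha)^{1/k}$\\
Threshold $L$ for $S$ (rate $\delta=\Dm^2$) & $k/\alpha$ & -- & $k/\alpha$ & $2k/\alpha$\\
\bottomrule
\end{tabular}
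\end{center}
For each entry, Lemma~\ref{lem:cross} gives $\E[\tau]\le B(\delta,L)$. These are the stated bounds.
\end{proof}

\section{Useful Lemmas}\label{app:lemmas}

\begin{lemma}[Reciprocal wealth]\label{lem:rate}
On an i.i.d.\ stream in $[-1,1]$ with mean $\Delta$, possibly zero, the ONS wealth satisfies $\E[1/W_t]\le(1+4t)^2e^{-\Delta^2t/4}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
We compare ONS with the constant bet $u=\Delta/2\in[-\frac12,\frac12]$, for which
\begin{equation}\label{eq:fixed}
\E\Big[\frac1{1+uZ_j}\Big]=\E\Big[\frac{1-uZ_j}{1-u^2Z_j^2}\Big]\le\frac{1-2u^2}{1-u^2}\le1-u^2\le e^{-\Delta^2/4}.
\end{equation}
Put $d_j=u-\lambda_j$ and $x_j=d_jg_j$, so that $1+x_j=(1+uZ_j)/(1+\lambda_jZ_j)\in[\frac13,3]$. Since $-1<x_j\le2$,
\begin{equation}\label{eq:log}
x_j-\ln(1+x_j)=x_j^2\int_0^1\frac{s\,ds}{1+sx_j}\ge x_j^2\int_0^1\frac{s\,ds}{1+2s}=\frac{x_j^2}{2\eta}.
\end{equation}
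The clipping in \eqref{eq:ons} cannot increase the distance to $u$, so $|d_{j+1}|\le|d_j-\eta g_j/h_j|$. Square this and multiply by $h_j=h_{j-1}+g_j^2$ to get
\[
h_jd_{j+1}^2-h_{j-1}d_j^2
\le x_j^2-2\eta x_j+\eta^2\frac{g_j^2}{h_j}
\le-2\eta\ln(1+x_j)+\eta^2\ln\frac{h_j}{h_{j-1}}.
\]
The second step uses \eqref{eq:log} and $g_j^2/h_j=1-h_{j-1}/h_j\le\ln(h_j/h_{j-1})$. Summed over $j\le t$, the left side is $h_td_{t+1}^2-u^2\ge-u^2$. As $|g_j|\le2$ and $2<\eta<3$, we obtain
\[
\sum_{j=1}^t\ln(1+x_j)\le\frac{u^2}{2\eta}+\frac\eta2\ln h_t\le\frac1{16}+\frac32\ln(1+4t)\le2\ln(1+4t).
\]
Exponentiating gives $1/W_t\le(1+4t)^2\prod_{j=1}^t(1+uZ_j)^{-1}$. These $t$ factors are independent, so \eqref{eq:fixed} finishes the proof.
\end{proof}

\begin{lemma}[Time to reach a threshold]\label{lem:cross}
Let $(M_t)$ have rate $\delta\in(0,1]$, let $L\ge1$, and let $\sigma=\inf\{t\ge1:M_t\ge L\}$. Then $\E[\sigma]\le B(\delta,L)$.
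\end{lemma}

\begin{proof}
We have $1+4t\le\frac{64}\delta\big(1+\frac{\delta t}{16}\big)\le\frac{64}\delta e^{\delta t/16}$. Put $t_0=\frac8\delta\ln L+\frac{16}\delta\ln\frac{64}\delta$. For integers $t\ge1$, Markov's inequality and \eqref{eq:rate} give
\begin{equation}\label{eq:tail}
P(\sigma>t)\le P(M_t<L)\le L\,\E[1/M_t]\le L\Big(\frac{64}\delta\Big)^2e^{-\delta t/8}=e^{-\delta(t-t_0)/8}.
\end{equation}
Therefore
\[
\E[\sigma]=1+\sum_{t\ge1}P(\sigma>t)\le1+\int_0^\infty\min\big\{1,e^{-\delta(s-t_0)/8}\big\}\,ds=t_0+1+\frac8\delta .
\]
This is at most $t_0+\frac{16}\delta\ln2=B(\delta,L)$, because $\delta\le1$ and $9<16\ln2$.
\end{proof}

\section{Comparison with the Original Statements}\label{app:compare}

This appendix is not used in the proofs. It confirms that the results of \cite{bps} are recovered at full strength.

\paragraph{Explicit constants.} With $\delta$ and $L$ as in the table of Appendix~\ref{app:proofs}, the bounds derived in Appendix~A of \cite{bps} are, up to a nonnegative additive constant,
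\begin{align*}
T_1&=\frac{24}\delta\ln L+\frac{96}\delta\ln\frac{192}\delta+\frac{288k}{\Ds^2}\ln\frac{144k}{\Ds^2}
&&\text{for the row of }G,\\
T_2&=\frac{128}\delta\ln\frac{256L}\delta+\frac{32}\delta\ln\frac{32}\delta
&&\text{for the row of }S.
\end{align*}
Since $y\ln y\ge-1/e$, the last term of $T_1$ is at least $-2/e$. Comparing the other terms with \eqref{eq:B} gives $T_1-B(\delta,L)\ge80\ln192-2/e>0$ in the first row and $T_2>B(\delta,L)$ in the second.

\paragraph{Order notation.} The main text of \cite{bps} suppresses constants and reports the bound $\min\{T^{\prd},T^{\bonf}\}$ for the balanced test, where
\[
T^{\prd}=\frac1{\Ds}\ln\frac1\alpha+\frac k{\Ds}\ln\frac k{\Ds}+\frac k{\Ds^2}\ln\frac k{\Ds^2},
\qquad
T^{\bonf}=\frac1{\Dm^2}\ln\frac k{\alpha\Dm^2}.
\]
Constants must be restored to read this as an inequality: if every $Z_{i,t}=1$ and $k>1/\alpha$, then $T^{\prd}<0$. Theorem~\ref{thm:bal} gives, for all parameter values,
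\[
\E[\tau]\le100\min\{T^{\prd},T^{\bonf}\}+121 .
\]
To check this, take $(a,r)=\big(\Ds^{-1}\ln\frac1\alpha,\ k/\Ds\big)$ or $\big(\Dm^{-2}\ln\frac k\alpha,\ \Dm^{-2}\big)$. Since $1\le r\le1+r\ln r$, the corresponding entry of Theorem~\ref{thm:bal} is at most
\[
8a+(120\ln2)\,r+16r\ln r\le100(a+r\ln r)+84 .
\]
Finally, $a+r\ln r$ is at most $T^{\prd}+1/e$ in the first case and equals $T^{\bonf}$ in the second.

\paragraph{Independence under the null.} The assumption in Section~\ref{sec:setup} cannot simply be dropped. Let all $k$ streams equal one sequence $(Z_t)$ of independent fair signs. Every bettor then has $\lambda_2=Z_1/2$, so $W^{\prd}_2=(3/2)^k$ with probability $\frac12$. Once $(3/2)^k\ge2/\alpha$, the product and balanced tests reject this null with probability at least $\frac12$.

\end{document}
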